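\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Sweep}{\mathsf{Sweep}}

\title{Near-Maximum Guarantee Regions for Arbitrary Black Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A guarantee region is an axis-aligned box around a point of interest in which a local explanation agrees with the model on at least a $\rho$ fraction of inputs. Existing methods certify this purity. However, they give no finite-time guarantee on the volume, and the largest box has been regarded as exponentially hard to approximate in the dimension $D$. We show that the cost is governed by the volume of the best box. If some box of purity $\rho+\eta$ fills a fraction $V$ of the input range, our algorithm finds a box of purity $\rho$ and volume at least $(1-\gamma)V$ in time $\poly(D)\,(1/V)^{O(\log(1/V))}$, for any fixed $\eta,\gamma>0$. Nothing is assumed about the model, the explanation or the point. Under Gap-ETH the exponent is optimal, even for ensembles of depth-two trees and even for exponentially poor approximations. We also show that $\widetilde O(\log(1/V))$ random points from the target box make the problem solvable in polynomial time, and that this number is nearly optimal.
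\end{abstract}

\section{Introduction}

A local surrogate such as LIME \citep{lime} describes a complex model near one input, but does not say how far that description can be trusted. \citet{havasi} proposed to report it together with an \emph{anchor box}: one interval per feature, such that the surrogate is faithful on, say, $99\%$ of the box. Checking a given box takes only a few hundred random samples. The difficulty is to find a box that is nearly as large as possible.

\citet{havasi} proved that approximating the largest perfectly faithful box can take exponentially many model evaluations in the dimension $D$, and they expected the statistical version to be at least as hard. They therefore gave a heuristic. Its output is known to be optimal only in the limit of infinite computation, at purity one, and under a nestedness assumption. This leaves open when the largest guarantee region can be computed, and at what cost.

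In this work, we answer that question in terms of $L\approx\ln(1/V)$, where $V$ is the fraction of the input range filled by the best box. The hard instances of \citet{havasi} have $L=\Theta(D)$, whereas an explanation that covers $1\%$ of the range has $L<6$ in every dimension. Small $L$ does not mean that few features matter: a box can trim each of the $D$ features by its own amount of order $1/D$ and keep constant volume.

We show that i) for every black box, the maximum anchor box can be approximated arbitrarily well in time $\exp(O(L^2))\poly(D)$; ii) given $\widetilde O(L)$ random points from the target box, polynomial time suffices; iii) under the Gap Exponential Time Hypothesis (Gap-ETH), the exponent $L^2$ is optimal and $\Omega(L)$ points are necessary. The algorithm is a special case of a general one that optimises an arbitrary bounded function over product distributions within a divergence budget.

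\section{Related Works}

\textbf{Anchor explanations.} \citet{anchors} introduced high-precision rules and searched greedily for rules of large coverage. For continuous features, \citet{dandl} and \citet{havasi} construct boxes without an approximation guarantee, and \citet{trust} certify cubes centred at the point, a one-parameter family. The related maximum box problem for labelled points is NP-hard \citep{eckstein}. We know of no earlier approximation scheme for the maximum anchor box with polynomial dependence on $D$.

\textbf{Provable explanations.} For Boolean features, the size of the smallest probabilistic certificate is NP-hard to approximate \citep{waldchen}. \citet{blt} efficiently find, at most inputs, a certificate whose size is polynomial in the model's average certificate complexity. Our guarantee holds at every input and is relative to the optimum at that input.

\textbf{Approximation schemes for dense problems.} Guessing a small sample of the optimum and extending it is due to \citet{akk} and \citet{ggr}. Our closest ancestors are the random-order greedy algorithm of \citet{ms} and its refinement with time-dependent sample sizes by \citet{yar}. These algorithms optimise polynomials of fixed degree. Convex hierarchies apply to such objectives too, with a power of the dimension that grows with the accuracy \citep{mr,jkr}. The purity of a box can depend jointly on all $D$ features and on events of probability $1/D$, so it needs a different analysis.

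\textbf{Techniques.} Our main new tool is a contraction inequality for products of empirical measures (Lemma~\ref{lem:contract}). Proving a complex inequality for one coordinate and then tensorising it follows the pattern of \citet{beckner}. Bounding the bias of a data-dependent choice by a divergence comes from adaptive data analysis \citep{russo,esposito}. We track volume by the knapsack recursion of \citet{ibarra}. The lower bound uses the birthday idea of \citet{aim}.

\section{Anchor Boxes with Volume Guarantees}

\textbf{Notation and Setting.} We rescale the range of the features to $[0,1]^D$ and write $a$ for the anchor point. A measurable function $e:[0,1]^D\to\{0,1\}$ records where the surrogate $g$ is faithful to the model $f$, for example where $|f-g|<\epsilon$. An \emph{anchor box} is a box $A=\prod_d[l_d,u_d]\subseteq[0,1]^D$ that contains $a$ and has volume $|A|>0$. Its \emph{purity} $\pi(A)$ is the mean of $e$ under the uniform distribution on $A$. Evaluating $e$, drawing a random number and performing a real arithmetic operation each take unit time. We reserve the letter $e$ for the indicator and write exponentials as $\exp$.

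\subsection{The Computational Challenge: The Exponent Is Quadratic in the Log-Volume}

\begin{definition}
\textbf{Maximum Volume.} $V_\rho$ is the supremum of $|A|$ over anchor boxes with $\pi(A)\ge\rho$, and is $0$ if there are none.
\end{definition}

Gap-ETH \citep{dinur,mr} states that for some $c_0,\beta_0>0$, no randomised algorithm running in time $O(2^{c_0N})$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates $\beta_0N$ clauses.

\begin{theorem}\label{thm:lower}
Assume Gap-ETH and fix $\omega\in(0,1/2)$. There is $c>0$ such that no randomised algorithm, given $1\le L\le D$ and running in time $\exp(cL^2)\poly(D)$, solves either of these problems:
\begin{enumerate}
\item[(a)] distinguish $V_{1-\omega}\ge\exp(-L)$ from $V_\omega\le\exp(-D^2)$;
\item[(b)] distinguish $V_1\ge\exp(-L)$ from $V_\omega\le\exp(-(1+c)L)$.
\end{enumerate}
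This holds even if $f$ is an explicitly given weighted vote of depth-two trees and $g$ is the constant $f(a)$.

Proof: See Appendix~\ref{app:lower}.
\end{theorem}

In particular, time polynomial in $D/V$ is not enough. By part (a), it does not help to accept a far smaller box of far lower purity. We next show that time $\exp(O(L^2))\poly(D)$ already gives a nearly perfect answer.

\subsection{A Seeded Dynamic Program for Finding Near-Maximum Anchor Boxes}

\begin{theorem}\label{thm:main}
There is a randomised algorithm that, given $a$, $\rho,\eta,\gamma,\delta\in(0,1)$ and query access to any $e$ with $V_{\rho+\eta}>0$, does the following with probability at least $1-\delta$. It returns an anchor box $A$ with
\[
\pi(A)\ge\rho\qquad\text{and}\qquad |A|\ge(1-\gamma)V_{\rho+\eta}
\]
in time $\exp(O(L^2/\eta^2))\cdot\poly(D,1/\gamma,\log(1/\delta))$, where $L=1+\ln(1/V_{\rho+\eta})$. It does not need to know $L$.

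Proof: See Appendix~\ref{app:boxes}.
\end{theorem}

Some gap $\eta$ is unavoidable, because purity can only be estimated. The case $\rho+\eta=1$ is included. The superpolynomial factor is spent entirely on guessing a few points of the optimal box, which we call \emph{seeds}.

\begin{theorem}\label{thm:seeds}
Let $L\ge1$, and let $A^*$ be an unknown anchor box with $\pi(A^*)\ge\rho+\eta$ and $|A^*|\ge\exp(-L)$. Given $L$ and
\[
n=O\big(L\eta^{-2}\log^2(2L/\eta)\big)
\]
independent uniform points of $A^*$, an algorithm running in time $\poly(D,L,1/\eta,1/\gamma)$ finds, with probability at least $2/3$, an anchor box with purity at least $\rho$ and volume at least $(1-\gamma)|A^*|$. Under Gap-ETH, for fixed $\rho,\eta,\gamma$, every polynomial-time algorithm needs $\Omega(L)$ points.

Proof: See Appendices~\ref{app:boxes} and~\ref{app:lower}.
\end{theorem}

The number of seeds does not depend on $D$, and in general it is far too small to locate $A^*$. The smallest box containing $n$ seeds has, in expectation, only a fraction $((n-1)/(n+1))^D$ of the volume of $A^*$.

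\textbf{Overview.} We choose intervals one feature at a time, in random order. To score a partial box, we draw each decided feature from its chosen interval, copy each undecided feature from an independently chosen seed, and evaluate $e$. For each value of the rounded log-volume we keep only the partial box with the best average score.

\textbf{Menus and Labels.} The method applies to more than intervals. For each feature $d$, fix a reference distribution $P_d$ and a finite \emph{menu} $\mathcal M_d$ of distributions that we can sample. We write $P_T=\bigotimes_{d\in T}P_d$, and similarly for other products. For a distribution $\nu$ on the features in $T$, let
\[
R(\nu)=\ln\int\Big(\frac{d\nu}{dP_T}\Big)^2dP_T .
\]
This is the R\'enyi divergence of order two, and it is additive over products. If $P$ is uniform on the cube and $\nu$ is uniform on a box $A$, then $R(\nu)=\ln(1/|A|)$.

A \emph{menu system with budget $L\ge1$} consists of such menus, integers $K,r\ge1$, and a label $\ell(\nu_d)\in\mathbb Z_{\ge0}^r$ for each menu item. We require that $P_d\in\mathcal M_d$ has label $0$ and that $R(\nu_d)\le L\,\ell_1(\nu_d)/K$ for every item. The label of a product of items is the sum of their labels. A product is \emph{admissible} if its label lies in $\{0,\dots,K\}^r$, and then $R(\nu)\le L$. The \emph{size} of the system is $H=(K+1)^r\max_d|\mathcal M_d|$. For a measurable $F$ with values in $[0,1]$, we write $F(\nu)=\int F\,d\nu$, also when $\nu$ is a signed or complex measure.

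\begin{theorem}\label{thm:general}
Given a menu system with budget $L$ and query access to $F$, an algorithm running in time $\exp(O(L^2/\eta^2))\poly(D,H,\log(1/\delta))$ outputs a list of admissible products. For each admissible product $\mu$ on all $D$ features, with probability at least $1-\delta$ the list contains a $\nu$ with $\ell(\nu)\le\ell(\mu)$ in every coordinate and $F(\nu)\ge F(\mu)-\eta$.

Proof: See Appendix~\ref{app:guess}.
\end{theorem}

Algorithm~\ref{alg:sweep} gives the basic routine. Here $Y_{d,s}$ is feature $d$ of seed $s$, and $\hat\mu^{\,n}_d$ is the empirical distribution of $Y_{d,1},\dots,Y_{d,n}$. The routine works in $J$ stages, each of which halves the set $T$ of undecided features. Stage $j$ uses $n_j$ seeds.

\begin{algorithm}[t]
\caption{$\Sweep(Y;\,n_0,\dots,n_{J-1};\,\zeta)$}\label{alg:sweep}
\begin{algorithmic}
\State $T\gets\{1,\dots,D\}$, and let the table contain the empty product
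\While{$|T|>D2^{-J}$}
  \State $j\gets\lfloor\log_2(D/|T|)\rfloor$
  \State remove a uniformly random feature $d$ from $T$
  \For{each $\nu$ in the table and each $\nu_d\in\mathcal M_d$ with $\nu\otimes\nu_d$ admissible}
    \State estimate $F(\nu\otimes\nu_d\otimes\hat\mu_T^{\,n_j})$ from $\lceil D^2\zeta^{-2}\ln(2H)\rceil$ fresh samples
  \EndFor
  \State replace the table: for each label, keep the $\nu\otimes\nu_d$ with the highest estimate
\EndWhile
\State \textbf{return} $\nu\otimes P_T$ for every $\nu$ in the table
\end{algorithmic}
\end{algorithm}

\textbf{Why does the sweep not overfit the seeds?} It makes $D$ adaptive choices from the same few seeds, and a union bound over its possible choices would require the number of seeds to grow with $D$. However, every admissible choice is within divergence $L$ of the fixed distribution $P$. It is therefore enough to control a moment of order about $L$ of the scoring error under $P$. We show that this moment has size $O(\sqrt{L/n})$ for every bounded $F$ in every dimension. The same bound holds for the sum, over all undecided features, of the errors due to each one. With $k$ features left, a random step incurs a $1/k$ share of that sum, so a whole stage loses only $O(\sqrt{L/n})$.

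\textbf{Where do the seeds come from?} If none are supplied, we draw them from $P$ and repeat. All $n$ points fall in the target box with probability $\exp(-nL)$, and $n\approx L$ gives the exponent $L^2$. Later stages use more seeds, so that their errors form a geometric series. These extra seeds are cheap to guess, because they are needed only on the few features that remain.

\textbf{Runtime complexity.} One sweep takes polynomial time, and Theorem~\ref{thm:main} uses $\exp(O(L^2/\eta^2))$ of them. When $L$ is much larger than $\sqrt D$, it is faster to test all products of menu items, which for fixed accuracy takes time $\exp(O(D\log(DL)))$.

\section{Results and Discussion}

We give three consequences for the uses that motivate guarantee regions. In each, $\eta$, $\gamma$ and the failure probability are fixed, $L\ge1$, and the running time is $\exp(O(L^2))\poly(D)$. The proofs are in Appendix~\ref{app:boxes}.

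\subsection{Finding where an explanation fails}

An auditor may want a large region in which the surrogate is wrong, wherever that region lies.

\begin{corollary}\label{cor:audit}
Suppose that $g$ is unfaithful on a fraction $q$ of some box of volume at least $\exp(-L)$, which need not contain $a$. Then we can find a box of volume at least $(1-\gamma)\exp(-L)$ on which $g$ is unfaithful on a fraction at least $q-\eta$.
\end{corollary}

\subsection{Covering a cluster with a short rule}

Let $Q$ be a product distribution on the cube whose marginal distribution functions are continuous and strictly increasing, and can be evaluated and inverted. A truncated Gaussian cluster with diagonal covariance is an example. A box \emph{constrains} a feature if its interval for that feature is not $[0,1]$.

\begin{corollary}\label{cor:cluster}
Let $v,w\ge\exp(-L)$. Suppose that some anchor box of purity at least $\rho+\eta$ has volume at least $v$, has $Q$-mass at least $w$ and constrains at most $k$ features. Then we can find an anchor box of purity at least $\rho$ that has volume at least $(1-\gamma)v$, has $Q$-mass at least $(1-\gamma)w$ and constrains at most $k$ features.
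\end{corollary}

\subsection{Maximising the coverage of an anchor}

\citet{anchors} score a rule $A$ by its coverage $Q(A)$ and its precision $\E_Q[e\mid A]$. We obtain an approximation scheme for their objective when $Q$ is as above.

\begin{corollary}\label{cor:anchors}
If the best coverage of an anchor box of precision at least $\rho+\eta$ is $w\ge\exp(-L)$, then we can find an anchor box of precision at least $\rho$ and coverage at least $(1-\gamma)w$.
\end{corollary}

\section{Conclusions}

We gave an approximation scheme for the largest guarantee region of an arbitrary black box. Its cost is polynomial in the dimension and quasi-polynomial in the inverse volume, with an exponent that is optimal under Gap-ETH. A nearly logarithmic number of points from the region makes the cost polynomial. The results are theoretical: our constants are large and we have not tested the algorithm. The optimal dependence on $\eta$, and the case of correlated reference distributions, are not settled here.

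\appendix
\section{Theoretical results}

\subsection{Products of empirical measures}

The first lemma says that the error of an empirical mean can be magnified by a complex factor of order $\sqrt{n/p}$ without exceeding the $L^p$ norm of the function. The constant in the inequality is exactly one, so it passes to any number of features.

\begin{lemma}\label{lem:contract}
Let $p\ge2$ be even and let $n\ge p$. Let $\hat\mu$ be the empirical distribution of independent samples $Y_1,\dots,Y_n$ from $\mu$. For every bounded measurable complex function $h$ and every $z\in\mathbb C$ with $|z|\le\frac1{12}\sqrt{n/p}$,
\[
\E\,\big|h(\mu)+z\,(h(\hat\mu)-h(\mu))\big|^p\le\int|h|^p\,d\mu .
\]
\end{lemma}

\begin{proof}
After multiplying $h$ by a scalar, assume that $\int|h|^pd\mu=1$ and $m=h(\mu)\in[0,1]$. Put $t=1-m$ and $h_0=h-m$. We first claim that
\begin{equation}\label{eq:moments}
\E|h_0|^q\le4^q\,t\qquad\text{for all integers }2\le q\le p .
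\end{equation}
We have $\E|h_0|^2\le1-m^2\le2t$, so the event $|h_0|\le4$ contributes at most $2t\,4^{q-2}$. The function $\phi(u)=u^q-1-q(u-1)$ is nonnegative for $u\ge0$ and is at least $(u-1)^q$ for $u\ge1$. Since $\E|h|^q\le1$ and $\E|h|\ge m$, we have $\E\phi(|h|)\le qt$. On the event $|h_0|>4$ we have $|h|-1\ge|h_0|-2\ge|h_0|/2$, so this event contributes at most $2^qqt$. Adding the two contributions gives \eqref{eq:moments}.

Let $X_s=zh_0(Y_s)/n$, $X=\sum_sX_s$ and $b=\max(m,1/2)$. Expand $|m+X|^p=(m+X)^{p/2}(m+\overline X)^{p/2}$ into monomials. The number of monomials in which $X_s$ and $\overline X_s$ together occur $q_s$ times, for each $s$, is at most $\prod_sp^{q_s}/q_s!$. Such a monomial has mean zero if some $q_s=1$. Otherwise its mean has modulus at most $b^{\,p-\sum_s q_s}\prod_s\E|X_s|^{q_s}$. With $y=8p|z|/n$, it follows from \eqref{eq:moments} that
\[
\E|m+X|^p\le b^p\Big(1+\sum_{q=2}^p\frac{(p/b)^q\,\E|X_1|^q}{q!}\Big)^n\le b^p\Big(1+t\sum_{q\ge2}\frac{y^q}{q!}\Big)^n .
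\]
Here $y\le\frac23\sqrt{p/n}\le1$, so the last sum is at most $y^2$, and $ny^2\le p/2$. Also $b\le1-t/2$. The right side is therefore at most $\exp(-pt/2)\exp(pt/2)=1$.
\end{proof}

\begin{lemma}\label{lem:adaptive}
Fix a set $T$ of features and a product distribution $\mu_T$. Let $L\ge1$ and $n\ge10^4L$. Let $Y_{d,s}\sim\mu_d$ be independent for $d\in T$ and $s\le n$, and write $\hat\mu_d=\hat\mu_d^{\,n}$. Let $\nu$ be a random distribution on the features outside $T$. It may depend on $Y$ in any way, provided that $R(\nu)\le L$ always. Define
\[
\Delta_d=F\big(\nu\otimes(\hat\mu_d-\mu_d)\otimes\hat\mu_{T\setminus\{d\}}\big),\qquad d\in T .
\]
Then each of the quantities
\begin{equation}\label{eq:three}
\big|F(\nu\otimes\hat\mu_T)-F(\nu\otimes\mu_T)\big|,\qquad\Big|\sum_{d\in T}\Delta_d\Big|,\qquad\Big(\sum_{d\in T}\Delta_d^2\Big)^{1/2}
\end{equation}
has $L^2$ norm at most $100\sqrt{L/n}$.
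\end{lemma}

\begin{proof}
Let $p=2\lceil L\rceil\le4L$ and $\lambda=\frac1{12}\sqrt{n/p}\ge2$. First fix values $x$ for the features outside $T$. For $z\in\mathbb C^T$, consider the random polynomial
\[
\Phi_x(z)=F\Big(\delta_x\otimes\bigotimes_{d\in T}\big(\mu_d+z_d(\hat\mu_d-\mu_d)\big)\Big).
\]
Apply Lemma~\ref{lem:contract} to one feature at a time, holding all other variables fixed and then integrating over them. Since $|F|\le1$, this gives $\|\Phi_x(z)\|_p\le1$ whenever $\max_d|z_d|\le\lambda$.

Let $u\in[0,1]$ and $\varepsilon\in\{-1,1\}^T$. Cauchy's formula for $w\mapsto\Phi_x(u\mathbf1+w\varepsilon)$ on the circle $|w|=\lambda/2$, followed by Minkowski's inequality, gives
\begin{equation}\label{eq:cauchy}
\Big\|\sum_{d\in T}\varepsilon_d\,\partial_d\Phi_x(u\mathbf1)\Big\|_p\le\frac2\lambda .
\end{equation}
Let $Z_x$ be any of the three quantities in \eqref{eq:three} with $\nu$ replaced by $\delta_x$, so that $\Delta_d$ becomes $\partial_d\Phi_x(\mathbf1)$. We claim that $\|Z_x\|_p\le2/\lambda$. For the first quantity, take $\varepsilon=\mathbf1$ in \eqref{eq:cauchy} and integrate over $u$. For the second, take $\varepsilon=\mathbf1$ and $u=1$. For the third, take $u=1$ and average over uniform signs, using $(\sum_dc_d^2)^{p/2}\le\E_\varepsilon|\sum_d\varepsilon_dc_d|^p$.

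By the triangle inequality, the corresponding quantity for $\nu$ is at most $\int Z_x\,d\nu(x)$. For every outcome of $(Y,\nu)$, Jensen's inequality and Cauchy--Schwarz give
\[
\Big(\int Z_x\,d\nu\Big)^p\le\Big(\int Z_x^{p/2}\,d\nu\Big)^2\le\exp(L)\int Z_x^p\,dP_{T^c}(x).
\]
The right side does not involve $\nu$. Taking expectations, $\int Z_x\,d\nu$ has $L^p$ norm at most $\exp(L/p)\cdot2/\lambda\le96\sqrt{L/n}$.
\end{proof}

\subsection{One sweep with correct seeds}

\begin{lemma}\label{lem:sweep}
Let $\mu$ be an admissible product on all $D$ features. Run $\Sweep$ with independent seeds $Y_{d,s}\sim\mu_d$ and with every $n_j\ge10^4L$. Its output contains a $\nu$ with $\ell(\nu)\le\ell(\mu)$ and
\[
\E\big[(F(\mu)-F(\nu))_+\big]\le400\sum_{j<J}\sqrt{L/n_j}+2\zeta+\sqrt{L\lfloor D2^{-J}\rfloor/D}.
\]
\end{lemma}

\begin{proof}
Let $T_k$ be the set $T$ when it has $k$ elements. \emph{Step $k$} removes a feature $d_k$ from $T_k$. Let $\nu^k$ be the table entry, when $T=T_k$, whose label is $\sum_{d\notin T_k}\ell(\mu_d)$. This entry exists by induction, because $\nu^k\otimes\mu_{d_k}$ is a candidate for $\nu^{k-1}$. Put $v_k=F(\nu^k\otimes\mu_{T_k})$, so that $v_D=F(\mu)$. Let $\xi_k$ be the largest estimation error in step $k$. There are at most $H$ estimates, so Hoeffding's maximal inequality gives $\E\xi_k\le\zeta/D$.

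Fix a nonempty stage $j$. It consists of the steps $k$ with $D2^{-j-1}<k\le D2^{-j}$, and $\sum_k1/k\le1$ over these steps. Write $\hat\mu=\hat\mu^{\,n_j}$, $\sigma=100\sqrt{L/n_j}$ and $\hat v_k=F(\nu^k\otimes\hat\mu_{T_k})$. Define $\Delta_{k,d}$ as in Lemma~\ref{lem:adaptive}, with $\nu=\nu^k$ and $T=T_k$. The order of the features is independent of the seeds, so that lemma applies conditionally on $T_k$. Since $\nu^{k-1}$ has an estimate at least as high as that of $\nu^k\otimes\mu_{d_k}$,
\begin{equation}\label{eq:step}
\hat v_{k-1}\ge F(\nu^k\otimes\mu_{d_k}\otimes\hat\mu_{T_{k-1}})-2\xi_k=\hat v_k-\Delta_{k,d_k}-2\xi_k .
\end{equation}

Condition on all the seeds and on everything before step $k$. The numbers $\Delta_{k,d}$ are then fixed, and $d_k$ is uniform in $T_k$. Hence
\[
\Delta_{k,d_k}=\frac1k\sum_{d\in T_k}\Delta_{k,d}+m_k ,
\]
where the $m_k$ are martingale differences. By Lemma~\ref{lem:adaptive}, the first term has mean absolute value at most $\sigma/k$, and $\E m_k^2\le\frac1k\E\sum_d\Delta_{k,d}^2\le\sigma^2/k$. Summing over the stage and using the orthogonality of the $m_k$ gives $\E|\sum_k\Delta_{k,d_k}|\le2\sigma$.

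The same lemma gives $\E|\hat v_k-v_k|\le\sigma$ at the start and at the end of the stage. By \eqref{eq:step}, the decrease of $v_k$ over the stage is bounded by a nonnegative random variable of mean at most $4\sigma+2\sum_k\E\xi_k$. Summing over the stages yields the first two terms of the claim.

The sweep stops at $k=\lfloor D2^{-J}\rfloor$, and we take $\nu=\nu^k\otimes P_{T_k}$. Relative entropy is at most $R$, so Pinsker's inequality gives $|F(\nu)-v_k|\le\sqrt{R(\mu_{T_k})}$. Since $T_k$ is a uniform set of size $k$, we have $\E R(\mu_{T_k})\le Lk/D$. This yields the third term.
\end{proof}

\subsection{Guessing the seeds}\label{app:guess}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $J=\lfloor\log_2D\rfloor+1$, $\zeta=\eta/16$ and $n_j=\lceil CL\,2^{j/2}/\eta^2\rceil$. Then $\lfloor D2^{-J}\rfloor=0$. For a large absolute constant $C$, the bound in Lemma~\ref{lem:sweep} is at most $\eta/4$. Call a sweep \emph{successful} if it outputs a $\nu$ as required by the theorem. With seeds from $\mu$, Markov's inequality shows that a sweep is successful with probability at least $3/4$.

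Let $j(k)$ be the stage of step $k$. Since the $n_j$ are nondecreasing, the sweep reads $Y_{d_k,s}$ only for $s\le n_{j(k)}$. Define
\[
W=\sum_{k=1}^Dn_{j(k)}\,R(\mu_{d_k}),
\]
which depends only on the order of the features. Stage $j$ has at most $D2^{-j}$ steps, and $\E R(\mu_{d_k})\le L/D$. Therefore
\[
\E W\le w:=L\sum_{j<J}2^{-j}n_j=O(L^2/\eta^2).
\]
Let $G$ be the event that the sweep is successful and $W\le4w$. With seeds from $\mu$, we have $\Pr_\mu(G)\ge1/2$.

Now draw the seeds from $P$. Given the order, the likelihood ratio of the entries that can be read is
\[
\Lambda=\prod_{k=1}^D\ \prod_{s\le n_{j(k)}}\frac{d\mu_{d_k}}{dP_{d_k}}(Y_{d_k,s}),
\]
and its conditional second moment under $P$ is $\exp(W)$. By Cauchy--Schwarz,
\[
\tfrac14\le\big(\E_P[\mathbf1_G\Lambda]\big)^2\le{\Pr}_P(G)\;\E_P\big[\Lambda^2\mathbf1_{W\le4w}\big]\le{\Pr}_P(G)\exp(4w).
\]
We run $\lceil4\exp(4w)\ln(1/\delta)\rceil$ independent sweeps with seeds from $P$ and list all their outputs. At least one is successful with probability at least $1-\delta$. Each sweep takes time $\poly(D,H,L,1/\eta)$.
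\end{proof}

\subsection{From menus to boxes}\label{app:boxes}

We now take $F=e$, let $P_d$ be uniform on $[0,1]$, and identify an interval or a box with its uniform distribution.

\begin{lemma}\label{lem:round}
Let $L\ge1$ and $0<\tau\le1/(8D)$. There is a menu system of intervals containing the anchor's coordinates, with budget $L+1$ and size $\poly(L,1/\tau)$, such that every anchor box $A$ with $|A|\ge\exp(-L)$ contains an admissible box $A'$ with
\[
|A'|\ge(1-D\tau)|A|\qquad\text{and}\qquad\pi(A')\ge\pi(A)-D\tau .
\]
Every admissible box with label at most $\ell(A')$ has volume at least $(1-2D\tau)|A|$.
\end{lemma}

\begin{proof}
Let $\Gamma$ consist of $0$ and the numbers $(1-\tau/2)^i$ for integers $0\le i\le\lceil(2/\tau)(L+\ln(4/\tau))\rceil$. Let $\mathcal M_d$ contain the intervals $[a_d-sa_d,\;a_d+s'(1-a_d)]$ of positive length with $s,s'\in\Gamma$. Put $r=1$, $\ell(I)=\lceil\ln(1/|I|)/\tau\rceil$ and $K=\lfloor(L+1)/\tau\rfloor$. This is a menu system with budget $L+1$.

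Each side $I$ of $A$ has length at least $\exp(-L)$. Round its endpoints inwards to the grid. Each of the two distances to $a_d$ loses at most a fraction $\tau/2$ of itself, or else loses at most $\tau\exp(-L)/4$. So the side keeps a fraction $1-\tau$ of its length, and $|A'|\ge(1-D\tau)|A|$. The uniform distributions on $A$ and $A'$ are then within total variation distance $D\tau$, which gives the bound on purity. Finally,
\[
\tau\ell(A')\le\ln(1/|A'|)+D\tau\le L+1 .
\]
Thus $A'$ is admissible, and a box with label at most $\ell(A')$ has volume at least $|A'|\exp(-D\tau)\ge(1-2D\tau)|A|$.
\end{proof}

To \emph{test} a list of boxes, we estimate each purity to within $\eta/4$ from fresh samples, and accept a box if its estimate is at least $\rho+\eta/4$. When all estimates are accurate, every accepted box has purity at least $\rho$, and every box of purity at least $\rho+\eta/2$ is accepted.

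\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an anchor box $A^*$ with $\pi(A^*)\ge\rho+\eta$ and $|A^*|\ge(1-\gamma/2)V_{\rho+\eta}\ge\exp(-L)$. Put $\tau=\min(\eta,\gamma)/(8D)$.

In round $i=1,2,\dots$, build the menus of Lemma~\ref{lem:round} with $i$ in place of $L$. Run Theorem~\ref{thm:general} with accuracy $\eta/4$ and test its list, allowing failure probability $\delta2^{-i-1}$ for each of these two tasks. If an accepted box has volume at least $\exp(-i)$, stop and return the largest accepted box.

With probability at least $1-\delta$, no task fails. Then in every round with $|A^*|\ge\exp(-i)$, the list contains a box of volume at least $(1-\gamma/4)|A^*|$ and purity at least $\rho+\eta-\eta/8-\eta/4$, and this box is accepted. So the algorithm stops by round $\lceil L\rceil+1$, which gives the running time. If it stops in a round with $|A^*|<\exp(-i)$, its output is larger than $A^*$. In either case the output has purity at least $\rho$ and volume at least $(1-\gamma)V_{\rho+\eta}$.
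\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seeds}, upper bound]
Take $J=\lceil\log_2(CL/\eta^2)\rceil$, $n_j=n=\lceil CLJ^2/\eta^2\rceil$ and $\zeta=\eta/C$. For a large absolute constant $C$, the bound in Lemma~\ref{lem:sweep} with budget $L+1$ is at most $\eta/20$. Apply Lemma~\ref{lem:round} to $A^*$ with $\tau=\min(\eta,\gamma)/(20nD)$, obtaining $A'$.

With probability at least $19/20$, all $n$ seeds lie in $A'$. Conditionally on this, they are independent and uniform in $A'$. By Markov's inequality, with probability at least $4/5$ one sweep then outputs a box with label at most $\ell(A')$ and purity at least $\pi(A')-\eta/4$. Test the outputs with failure probability $1/20$ and return the largest accepted box. The total failure probability is less than $1/3$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:audit}--\ref{cor:anchors}]
Put $\tau=\min(\eta,\gamma)/(8D)$. For Corollary~\ref{cor:audit}, use all intervals with endpoints in a uniform grid of spacing at most $\tau\exp(-L)/2$. The rounding argument of Lemma~\ref{lem:round} is unchanged, and $H=\exp(O(L))\poly(D)$. Apply Theorem~\ref{thm:general} to $F=1-e$ with accuracy $\eta/4$. Among the listed boxes of sufficient volume, estimate $F$ to within $\eta/4$ and return the best.

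For Corollary~\ref{cor:cluster}, let $\psi$ be the map that applies the marginal distribution functions of $Q$ to the features. It maps boxes to boxes and turns $Q$-mass into volume. To the endpoint grid of Lemma~\ref{lem:round}, add the preimage under $\psi$ of the grid built around $\psi(a)$. Inward rounding now keeps a fraction $1-\tau$ of both the length and the mass of each side, and leaves $[0,1]$ unchanged. Use the three labels
\[
\lceil\ln(1/|I|)/\tau\rceil,\qquad\lceil\ln(1/Q_d(I))/\tau\rceil,\qquad\mathbf1[I\ne[0,1]].
\]
For the rounded box, each has total at most $K$. Apply Theorem~\ref{thm:general} with accuracy $\eta/4$, and test the listed boxes that meet the three requirements.

Corollary~\ref{cor:anchors} is Theorem~\ref{thm:main} applied to $e\circ\psi^{-1}$ with anchor $\psi(a)$.
\end{proof}

\subsection{The lower bounds}\label{app:lower}

The linear-size reductions of \citet{py} give the following standard consequence of Gap-ETH. There are constants $B\ge1$, $c_1>0$ and $0<\beta<\alpha<1$ such that no randomised algorithm running in time $O(2^{c_1N})$ distinguishes these two kinds of graph with $N$ vertices and maximum degree at most $B$. A \emph{yes} graph has an independent set of size at least $\alpha N$. A \emph{no} graph has none larger than $(\alpha-\beta)N$.

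\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a constant $M$ with $\exp(-\beta M^2/(4B))<\omega/2$. Let $N$ be large and put $\theta=M/\sqrt N$. Given a graph, use one feature per vertex and place the anchor at $0$. Call vertex $i$ \emph{active} if $x_i>1-\theta$. Let $X$ count the active vertices, and let $Z$ count the edges with both ends active. In an anchor box $\prod_i[0,u_i]$, the vertices are active independently, with probabilities $p_i\le\theta$.

We claim that for a no graph,
\begin{equation}\label{eq:sound}
\sum_ip_i\ge(\alpha-\beta/2)\theta N\quad\Longrightarrow\quad\Pr(Z=0)<\omega/2 .
\end{equation}
Select each vertex independently with probability $p_i/\theta$, and delete one end of every edge with both ends selected. The result is an independent set, so
\[
\sum_i\frac{p_i}\theta-\sum_{\text{edges }ij}\frac{p_ip_j}{\theta^2}\le(\alpha-\beta)N .
\]
Hence $\sum_{ij}p_ip_j\ge\beta\theta^2N/2=\beta M^2/2$. The edges split into at most $2B$ matchings, and one of them carries weight at least $\beta M^2/(4B)$. Its edges are active independently, so $\Pr(Z=0)\le\exp(-\beta M^2/(4B))$. This proves \eqref{eq:sound}.

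For a yes graph, let $A^*$ have sides $[0,1]$ on a largest independent set and $[0,1-\theta]$ elsewhere. Then $Z=0$ throughout $A^*$, and $|A^*|\ge\exp(-L)$, where
\[
L=-(1-\alpha)N\ln(1-\theta)=(1-\alpha+o(1))\,\theta N\le2M\sqrt N .
\]

\emph{Part (b).} Take $g=1$ and $e=f=\mathbf1[Z=0]$. A yes graph has $V_1\ge\exp(-L)$. In any anchor box we have $u_i(1-p_i)\le1-\theta$, and hence $u_i\le\exp(p_i-\theta)$. For a no graph, \eqref{eq:sound} therefore gives
\[
V_\omega\le\exp\big(-(1-\alpha+\beta/2)\theta N\big)\le\exp\big(-(1+\beta/4)L\big).
\]

\emph{Part (a).} Add a feature $x_0$, so that $D=N+1$, and put $t=\frac\omega2\,4^{-D^2}$. Take $g=1$ and
\[
e=f=\mathbf1\big[\,X-NZ+N^3\,\mathbf1[x_0\le t]\ \ge\ (\alpha-\beta/4)\theta N\,\big].
\]
Thus $e=1$ exactly when $x_0\le t$, or when both $Z=0$ and $X\ge(\alpha-\beta/4)\theta N$. In particular the anchor is faithful. In every anchor box, $X$ has variance at most $\theta N$, and $\theta N\to\infty$.

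For a yes graph, $X$ has mean at least $\alpha\theta N$ on $[0,1]\times A^*$. By Chebyshev's inequality this box has purity $1-o(1)$, so $V_{1-\omega}\ge\exp(-L)$.

For a no graph, the event that $Z=0$ and $X\ge(\alpha-\beta/4)\theta N$ has probability below $\omega/2$ in every anchor box. This follows from \eqref{eq:sound} when its hypothesis holds, and from Chebyshev's inequality otherwise. A box of purity at least $\omega$ must therefore have $\Pr(x_0\le t)\ge\omega/2$. Its volume is then at most $u_0\le2t/\omega\le\exp(-D^2)$.

In both parts $f$ is a weighted vote of trees of depth at most two, and $L^2\le4M^2N$. For small enough $c$, an algorithm running in time $\exp(cL^2)\poly(D)$ would contradict Gap-ETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seeds}, lower bound]
Use the instances of part (b) with $\omega=\rho/3$, and let $c$ be the corresponding constant. Suppose that a polynomial-time algorithm needs only $n\le cL/2$ seeds. For a yes graph, $n$ uniform points of the cube all lie in $A^*$ with probability at least $\exp(-cL^2/2)$, and they are then uniform in $A^*$. So $O(\exp(cL^2/2))$ independent runs produce, with high probability, a box of purity at least $\rho$ and volume at least $(1-\gamma)\exp(-L)$.

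For large $L$ this volume exceeds $\exp(-(1+c)L)$. For a no graph, every anchor box that large has purity below $\rho/3$. Estimating the purities of the outputs therefore solves problem (b) in time $\exp(cL^2/2)\poly(D)$, contradicting Theorem~\ref{thm:lower}.
\end{proof}

\end{document}
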